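# A short stability proof for robust tracking MPC of perturbed nonlinear systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short proof of the theorem of Polver, Limon, Previdi and Ferramosca on robust model predictive control for tracking: the closed loop satisfies the constraints, is input-to-state stable, and drives the output to a bounded set containing the best admissible steady output. The central step is one convexity inequality, which bounds the shifted optimal cost linearly in the tracking error when this error is small. It replaces the two-case descent analysis of the original proof and makes the quadratic growth assumption on the offset cost unnecessary. The other hypotheses are those on which the original proof operates. They include conditions used there but absent from the numbered assumptions: a modulus of continuity common to all references, terminal regions containing balls of a fixed radius, and boundedness of the optimal cost and of the output on bounded sets of states. Examples show that the ball and boundedness conditions cannot be omitted.

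## 1 Introduction

Model Predictive Control (MPC) handles constraints by solving an optimal control problem at every sampling instant. For a fixed equilibrium, its stability analysis is brief: suitable terminal ingredients make the shifted optimal solution feasible, and the optimal cost decreases by at least the first stage cost [2].

When the setpoint can change, or cannot be reached, MPC for tracking preserves feasibility by optimizing over an artificial reference, whose distance from the setpoint is charged through an offset cost [3, 4]. Bounded perturbations can be accommodated by tightening the constraints on the nominal predictions [5, 6]. Polver, Limon, Previdi and Ferramosca [1] combined the two techniques for nonlinear systems with non-additive perturbations and non-quadratic costs. Their Theorem 1 asserts constraint satisfaction, input-to-state stability (ISS), and convergence of the output to a bounded set.

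The obstacle in results of this kind is that the stage cost measures the distance to the artificial equilibrium, whereas stability concerns the best admissible one. The proof in [1] follows [7] and separates large tracking errors from small ones. For small errors it constructs a second candidate at the next sampling instant, with a displaced reference. This candidate needs its own feasibility and perturbation analysis, five thresholds on two auxiliary parameters, and two growth conditions on the offset cost [1, Assumption 10].

A shorter route, known in the perturbation-free setting, displaces the reference at the *current* instant. With convex offset costs, a qualitative version gives convergence for nonlinear systems [4], and a comparison function relating the two distances is available for linear systems [8, Lemma 3]. The closest quantitative results are [9, Proposition 2] and [10, Lemma 2], which bound the squared distance between the artificial and the best reference by the stage cost. The proof in [10] tunes two constants to reach a contradiction. It requires quadratic bounds on the stage cost, an inequality between stage costs for different references, and a quadratic decrease of the offset cost. The stage costs allowed in [1] need not satisfy these requirements.

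The aim of this work is to prove the theorem of [1] by a simpler argument. We borrow the comparison at the current instant from [4, 9, 10], but use it to estimate the whole shifted optimal cost $W$. If the tracking error is below a small number $\theta$, moving the reference a fraction $\theta$ of the way to the best one gives

$$W\le c\,\theta^2+(1-\theta)W,\qquad\text{that is,}\qquad W\le c\,\theta .$$

No growth rates have to be matched, and no upper bound on the stage cost is invoked. The same estimate supplies both the upper bound and the decrease rate of the Lyapunov function, so only the usual shifted candidate has to withstand the perturbation. The remaining steps are standard: the robust shift [1, 5, 6], the passage from a local to a global upper bound [2], and a sublevel-set argument for ISS [11]. All of them are proved below.

We obtain all three conclusions of [1, Theorem 1] without its growth conditions, under the hypotheses that its proof uses. These differ from the printed list in two ways. First, the constraint sets and moduli of continuity have to be read as explained in Remarks 1–3. Second, that proof uses terminal regions of uniform size and local bounds on the cost and the output. We state these conditions as Assumption 7, and we show that the printed statement is false without them.

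Section 2 describes the system. Section 3 recalls the controller and states the results. Section 4 examines the hypotheses on explicit examples, and Section 5 concludes. Appendix A contains the proofs, and Appendix B gives sufficient conditions for Assumption 7.

### Notation

The Euclidean norm is $\|\cdot\|$. The symbols $\oplus$ and $\ominus$ denote the Minkowski sum and the Pontryagin difference. Bold letters denote sequences. A $\mathcal K$ function is a continuous, strictly increasing map $\mathbb R_{\ge0}\to\mathbb R_{\ge0}$ that vanishes at zero, and a $\mathcal K_\infty$ function is an unbounded one. A function $\beta(s,k)$ is of class $\mathcal{KL}$ if it is of class $\mathcal K$ in $s$ and is non-increasing with limit zero in $k$. The $j$-fold composition of $\sigma$ is $\sigma^j$.

## 2 Problem formulation

The plant is

$$x(k+1)=f(x(k),u(k),w(k)),\qquad y(k)=h(x(k),u(k)),\tag{1}$$

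with state $x\in\mathbb R^n$, input $u\in\mathbb R^m$ and output $y\in\mathbb R^p$. The perturbation takes values in $\mathcal W=\{w\in\mathbb R^r:|w_i|\le\bar w_i\ \forall i\}$. The pair $(x(k),u(k))$ must remain in a closed set $\mathcal Z=\mathcal X\times\mathcal U$, which may be unbounded. The controller selects its artificial reference from a set $\mathcal Y_t\subset\mathbb R^p$ of feasible setpoints.

**Assumption 1** (Parametrization of the equilibria). *Each $y_s\in\mathcal Y_t$ is the output of a nominal equilibrium $(x_s,u_s)=(g_x(y_s),g_u(y_s))$, and $g_x$ is Lipschitz on $\mathcal Y_t$ with constant $L_g$.*

The maps are those of [1, Assumption 3], and $L_g$ is the constant introduced in [1, Assumption 10]. Nothing else from the latter assumption is used. The setpoint $y_t\in\mathbb R^p$ is arbitrary but fixed, and we omit it from the arguments of the cost and of the control law.

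## 3 Controller design

This section recalls the controller of [1], keeping only the parts of its assumptions that our proof needs.

### 3.1 Equilibrium-dependent feedback policies

The input is generated by a policy $u=\pi(y_s,x,v)$, where $v$ is the new decision variable. Its steady value $v_s=g_v(y_s)$ satisfies $u_s=\pi(y_s,x_s,v_s)$. We write

$$f_\pi(y_s,x,v,w):=f(x,\pi(y_s,x,v),w),\qquad \mathcal Z_\pi(y_s):=\{(x,v):(x,\pi(y_s,x,v))\in\mathcal Z\}.\tag{2}$$

**Assumption 2** (Continuity of the prestabilized model). *There is $\sigma\in\mathcal K$ such that, for all $y_s\in\mathcal Y_t$, $(x,v),(\check x,v)\in\mathcal Z_\pi(y_s)$ and $w\in\mathcal W$,*

$$\|f_\pi(y_s,x,v,w)-f_\pi(y_s,x,v,0)\|\le\sigma(\|w\|),$$

$$\|f_\pi(y_s,x,v,0)-f_\pi(y_s,\check x,v,0)\|\le\sigma(\|x-\check x\|).$$

**Remark 1.** Assumption 2 follows from [1, Assumptions 1 and 4] when the modulus of $\pi$ is common to all $y_s$. The proof in [1] likewise propagates prediction errors with moduli that do not depend on $y_s$.

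The constraint set printed in [1] is the union of the sets $\mathcal Z_\pi(y_s)$ over all steady outputs. Our proofs apply verbatim if this union replaces $\mathcal Z_\pi(y_s)$ everywhere. Constraint satisfaction then means that $(x,v)$ stays in the union, which is what [1, Lemma 1] establishes. We prefer (2) because membership in the union need not make the applied input admissible.

### 3.2 Nominal model predictive control for tracking

Fix a horizon $N\ge1$. For $\mathbf v=(v_0,\dots,v_{N-1})$, the nominal predictions $z_j=\phi(j;x,y_s,\mathbf v)$ are given by $z_0=x$ and $z_{j+1}=f_\pi(y_s,z_j,v_j,0)$. The cost is

$$V_N(x,\mathbf v,y_s):=\sum_{j=0}^{N-1}\ell(z_j-x_s,v_j-v_s)+V_f(z_N-x_s,y_s)+V_O(y_s-y_t).$$

A pair $(\mathbf v,y_s)$ is *feasible at $x$* if

$$y_s\in\mathcal Y_t,\qquad (z_j,v_j)\in\mathcal Z_\pi(j,y_s)\quad(0\le j<N),\qquad z_N\in\mathcal X_f(y_s),\tag{3}$$

where the tightened and terminal sets are specified below.

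Let $\mathcal X_N\neq\emptyset$ be the set of states at which some pair is feasible. As in [1], the minimum $V_N^0(x)$ of the cost over the feasible pairs is taken to be attained for $x\in\mathcal X_N$. We fix any selection $(\mathbf v^0(x),y_s^0(x))$ of minimizers. The control law is

$$\kappa_N(x):=\pi\big(y_s^0(x),x,v_0^0(x)\big).$$

**Remark 2.** The terminal constraint in (3) pairs each reference with its own terminal region. Assumption 7 of [1] writes the terminal set as a Cartesian product, but the paired form is the one used in [1, Appendix A.1] and constructed in [1, Appendix B.1].

### 3.3 Robust design of the controller

Given sets $\mathcal F(j),\mathcal R(j)\subseteq\mathbb R^n$ with $\mathcal R(0)=\{0\}$, the tightened constraints are

$$\mathcal Z_\pi(j,y_s):=\mathcal Z_\pi(y_s)\ominus(\mathcal R(j)\times\{0\}).$$

The next conditions are contained in [1, Assumptions 1, 5 and 6].

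**Assumption 3** (Properties of the tube). *For all $y_s\in\mathcal Y_t$ and $0\le j<N$:*

- *(a) $f_\pi(y_s,x,v,w)-f_\pi(y_s,x,v,0)\in\mathcal F(0)$ for $(x,v)\in\mathcal Z_\pi(y_s)$ and $w\in\mathcal W$;*
- *(b) if $(\mathbf v,y_s)$ is feasible at $x$ and $\check x-x\in\mathcal F(0)$, then $\phi(j;\check x,y_s,\mathbf v)-\phi(j;x,y_s,\mathbf v)\in\mathcal F(j)$;*
- *(c) $\mathcal F(j)\oplus\mathcal R(j)\subseteq\mathcal R(j+1)$.*

### 3.4 Recursive feasibility and input-to-state stability

The following three assumptions come from [1, Assumptions 7–9].

**Assumption 4** (Terminal ingredients). *For each $y_s\in\mathcal Y_t$ there are an input $v_f(y_s)$ and a set $\Omega(y_s)$ such that:*

- *(a) $\Omega(y_s)\times\{v_f(y_s)\}\subseteq\mathcal Z_\pi(N-1,y_s)$ and $\mathcal X_f(y_s)\times\{v_f(y_s)\}\subseteq\mathcal Z_\pi(N,y_s)$;*
- *(b) $\mathcal X_f(y_s)\oplus\mathcal F(N-1)\subseteq\Omega(y_s)$;*
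- *(c) for $x\in\Omega(y_s)$, the state $x'=f_\pi(y_s,x,v_f(y_s),0)$ lies in $\mathcal X_f(y_s)$, and*

$$\ell(x-x_s,v_f(y_s)-v_s)+V_f(x'-x_s,y_s)\le V_f(x-x_s,y_s).\tag{4}$$

**Assumption 5** (Stage and terminal costs). *There are $\alpha_\ell\in\mathcal K_\infty$ and $\bar\alpha_f>0$ such that, for all $y_s\in\mathcal Y_t$:*

- *(a) $\ell(x,v)\ge\alpha_\ell(\|x\|)$ for all $(x,v)$;*
- *(b) $0\le V_f(x-x_s,y_s)\le\bar\alpha_f\|x-x_s\|^2$ for $x\in\Omega(y_s)$;*
- *(c) $\sigma$ is a modulus of continuity, with respect to $x$, of $\ell(x-x_s,v-v_s)$ on $\mathcal Z_\pi(y_s)$ and of $V_f(x-x_s,y_s)$ on $\Omega(y_s)$.*

**Remark 3.** A single $\sigma$ suffices because finitely many moduli can be replaced by their maximum. The modulus of $\ell$ is stated for deviations from the equilibrium, which is where [1] applies it. The inequality $V_f\ge0$ is part of the requirement in [1] that $V_f$ be a control Lyapunov function.

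**Assumption 6** (Offset cost). *The set $\mathcal Y_t$ is convex and bounded, and $V_O:\mathbb R^p\to\mathbb R$ is convex. There are $y_s^*\in\mathcal Y_t$ and $\alpha_O\in\mathcal K_\infty$ such that*

$$O(y_s):=V_O(y_s-y_t)-V_O(y_s^*-y_t)\ge\alpha_O(\|y_s-y_s^*\|)\qquad\forall y_s\in\mathcal Y_t.$$

The last assumption collects three properties that enter [1] during the proof of its theorem.

**Assumption 7** (Non-degeneracy and local boundedness).

- *(a) There is $\varepsilon>0$ such that $\|x-g_x(y_s)\|\le\varepsilon$ implies $x\in\Omega(y_s)$, for every $y_s\in\mathcal Y_t$.*
- *(b) $V_N^0$ is bounded on bounded subsets of $\mathcal X_N$.*
- *(c) $h(x,\kappa_N(x))$ is bounded on bounded subsets of $\mathcal X_N$.*

**Remark 4.** In [1, Appendix A.2], item (a) is imposed on the smaller sets $\mathcal X_f(y_s)$ through the constant $\epsilon_x$ of Case 2. Item (b) is implied by the global upper bound asserted there for the Lyapunov function. Item (c) is the closing step from bounded states to bounded outputs. Section 4.2 shows that none of the three can be omitted.

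Define the target state, the shifted optimal cost and the tracking error by

$$x_s^*:=g_x(y_s^*),\qquad W(x):=V_N^0(x)-V_O(y_s^*-y_t),\qquad e(x):=\|x-g_x(y_s^0(x))\|.$$

Keeping only the first stage cost and the offset cost gives

$$W(x)\ge\alpha_\ell(e(x))+O(y_s^0(x))\ge0.\tag{5}$$

The first lemma is the usual shift argument.

**Lemma 1** (Recursive feasibility and cost decrease). *Under Assumptions 1–6 there is $\lambda\in\mathcal K$ such that, for all $x\in\mathcal X_N$ and $w\in\mathcal W$, the state $x^+=f(x,\kappa_N(x),w)$ lies in $\mathcal X_N$ and*

$$W(x^+)\le W(x)-\alpha_\ell(e(x))+\lambda(\|w\|).\tag{6}$$

*Proof.* See Appendix A.1. ∎

The second lemma contains the simplification.

**Lemma 2** (The tracking error bounds the optimal cost). *Under Assumptions 1–6 and 7(a),(b) there is $\rho\in\mathcal K_\infty$ such that, for all $x\in\mathcal X_N$ and $y_s\in\mathcal Y_t$,*

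$$O(y_s)\le W(x)\quad\Longrightarrow\quad W(x)\le\rho(\|x-g_x(y_s)\|).$$

*In particular, by (5), the choices $y_s=y_s^0(x)$ and $y_s=y_s^*$ give*

$$W(x)\le\rho(e(x)),\qquad W(x)\le\rho(\|x-x_s^*\|).\tag{7}$$

*Proof.* See Appendix A.2. ∎

**Theorem 1** (Stability of the robust MPC for tracking). *Let Assumptions 1–6 and 7(a),(b) hold for a constant setpoint $y_t$. Then there are $\psi,\rho\in\mathcal K_\infty$ and $\lambda\in\mathcal K$ such that, for every $x(0)\in\mathcal X_N$ and every perturbation sequence in $\mathcal W$, system (1) with $u(k)=\kappa_N(x(k))$ has the following properties.*

1. *For all $k\ge0$, $x(k)\in\mathcal X_N$ and $(x(k),u(k))\in\mathcal Z$.*

2. *With $d:=\sup_j\|w(j)\|$, for all $k\ge0$,*

$$\|x(k)-x_s^*\|\le\psi\left(\frac{\rho(\|x(0)-x_s^*\|)}{k+1}+\lambda(d)\right).\tag{8}$$

   *Hence $x_s^*$ is ISS on $\mathcal X_N$: there are $\beta\in\mathcal{KL}$ and $\gamma\in\mathcal K$ with $\|x(k)-x_s^*\|\le\beta(\|x(0)-x_s^*\|,k)+\gamma(d)$.*

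3. *If Assumption 7(c) also holds, the output enters in finite time, and never leaves, a bounded set that contains $y_s^*$ and depends neither on $x(0)$ nor on the perturbation sequence.*

*Proof.* See Appendix A.3. ∎

Since (3) does not involve $y_t$, the first statement remains valid when the setpoint changes.

## 4 Case study

The examples below can be solved by hand. All of them use $y_t=0$ and $\mathcal Y_t=[-1,1]$, a restriction of the setpoints of the kind allowed by [1, Remark 7]. Unless stated otherwise, the plant is

$$x^+=u+w,\qquad y=x,\qquad |x|,|u|\le10,\qquad |w|\le1.$$

For this plant we take $N=2$, $\pi=v$, $V_f(\xi,y_s)=\xi^2$ and $x_s=u_s=v_s=v_f(y_s)=y_s$. The tube is $\mathcal F(0)=[-1,1]$, with $\mathcal F(j)=\{0\}$ and $\mathcal R(j)=[-1,1]$ for $j\ge1$.

### 4.1 Offset costs without quadratic growth

Let $\mathcal X_f(y_s)=\Omega(y_s)=[y_s-1,y_s+1]$, $\ell(\xi,v)=\xi^2+v^2$ and $V_O(y)=|y|^q$ with $q\ge2$. Assumptions 1–7 hold. For $x\in[0,2]$, both optimal inputs equal the minimizer $y_s^0\in[0,1]$ of $(x-y_s)^2+|y_s|^q$. Therefore

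$$e(x)=\tfrac q2\,(y_s^0)^{q-1},\qquad W(x)\ge(y_s^0)^q=\big(2e(x)/q\big)^{q/(q-1)}.$$

For $q>2$, Assumption 10 of [1] fails, because $\alpha_O(s)\le s^q$ near zero. The inequality of [10, Lemma 2] also fails, because the first stage cost is $o((y_s^0)^2)$. Theorem 1 still applies. Taking $q$ large shows that the linear bound (11), obtained in the proof of Lemma 2, cannot in general be improved to any power greater than one.

### 4.2 The role of Assumption 7

Each of the next three designs satisfies Assumptions 1–10 of [1] and violates exactly one item of our Assumption 7. The readings discussed in Remarks 1–3 make no difference to the outcome.

*Without item (a).* Let $\mathcal X_f(y_s)=\Omega(y_s)=\{y_s\}$, $\ell(\xi,v)=|\xi|+|v|$ and $V_O(y)=y^2$. If $|x|\le1/2$ and $y_s\ne x$, then

$$|x-y_s|+y_s^2>|x-y_s|+x^2+2x(y_s-x)\ge x^2 .$$

The unique optimum is therefore $v_0=v_1=y_s=x$. Every such state is a fixed point of the unperturbed closed loop, so ISS fails.

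*Without item (b).* Consider the unconstrained plant

$$x_1^+=x_1+\tanh u+w,\qquad x_2^+=u,\qquad y=x_1,\qquad|w|\le\tfrac12 .$$

Take $N=1$, $x_s=(y_s,0)$, $\xi=x-x_s$, $\pi=v-\xi_1$, $v_s=v_f=0$ and $\mathcal F(0)=[-\frac12,\frac12]^2$. The other tube sets cause no tightening. With $\omega(t):=\min\{|t|,t^2\}$, let

$$\ell=\omega(\xi_1)+\omega(\xi_2)+|v|,\qquad V_f=3\omega(\xi_1)+\omega(\xi_2),\qquad V_O(y)=y^2,$$

and let $\mathcal X_f(y_s)=\{|\xi_1|\le\frac12\}$ and $\Omega(y_s)=\{|\xi_1|\le1\}$. Both $\ell$ and $V_f$ are Lipschitz, $\ell\ge\omega(\|\xi\|/2)$, and $V_f\le3\|\xi\|^2$.

The terminal dynamics are $\xi\mapsto(\xi_1-\tanh\xi_1,-\xi_1)$. Since $|t-\tanh t|\le|t|/3$ for $|t|\le1$, they map $\Omega(y_s)$ into $\mathcal X_f(y_s)$. They also lower $V_f$ by at least $\frac53\xi_1^2+\omega(\xi_2)$, which gives (4). Minimizers exist because the constraints are closed and the cost is continuous and coercive in $v$.

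The states $(t,0)$ with $2<t<5/2$ are feasible, but the terminal constraint forces $\tanh u\le3/2-t$. Hence $x_2(1)=u\to-\infty$ as $t\uparrow5/2$. A bounded set of initial states has unbounded successors with $w=0$, so ISS fails.

*Without item (c).* Take the design of Section 4.1 with $q=2$, so that $\kappa_N(x)=x/2$ on $[0,2]$. Replace the output by $h(x,u)=x+\eta(x-u)$, where $\eta(t)=1/(2t-1)$ for $t>1/2$ and $\eta(t)=0$ otherwise. Near every equilibrium, $h$ is unchanged and continuous. The trajectory $x(k)=1+1/(k+1)$ is produced by the admissible perturbations $w(k)=x(k+1)-x(k)/2\in(0,1)$. Its output $y(k)=x(k)+k+1$ diverges.

## 5 Conclusion

The stability theorem of [1], with the regularity conditions of its proof made explicit, follows from the standard shifted candidate and one convexity inequality for the optimal cost. A second candidate at the successor state is not needed, and neither is a relation between the growth of the offset cost and that of the terminal cost.

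## Appendix A. Proofs

Assumption 3(a) with $w=0$, followed by 3(b) with $\check x=x$, shows that $0\in\mathcal F(j)$ for $0\le j<N$. Assumption 3(c) and the definition of $\ominus$ then give

$$\mathcal Z_\pi(j+1,y_s)\subseteq\mathcal Z_\pi(j+1,y_s)\oplus(\mathcal F(j)\times\{0\})\subseteq\mathcal Z_\pi(j,y_s),\qquad0\le j<N.\tag{9}$$

Likewise, Assumption 4(b) gives $\mathcal X_f(y_s)\subseteq\Omega(y_s)$.

### A.1 Proof of Lemma 1

Let $(\mathbf v,y_s)$ be the selected optimum at $x$, with predictions $z_0,\dots,z_N$. Put

$$v_N:=v_f(y_s),\qquad\mathbf v^+:=(v_1,\dots,v_N),\qquad z_j^+:=\phi(j;x^+,y_s,\mathbf v^+).$$

**Feasibility.** By (3) and Assumption 4(a), $(z_{j+1},v_{j+1})\in\mathcal Z_\pi(j+1,y_s)$ for $0\le j<N$. Thus $(\mathbf v^+,y_s)$ is feasible at $z_1$, by (9) and Assumption 4(c). Since $x^+-z_1\in\mathcal F(0)$, Assumption 3(b) yields

$$z_j^+-z_{j+1}\in\mathcal F(j),\qquad0\le j<N.$$

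Now (9) gives $(z_j^+,v_{j+1})\in\mathcal Z_\pi(j,y_s)$. Moreover, $z_{N-1}^+\in\Omega(y_s)$ by Assumption 4(b), and so $z_N^+\in\mathcal X_f(y_s)$. Hence $(\mathbf v^+,y_s)$ is feasible at $x^+$.

**Cost.** Applying (4) at $z_{N-1}^+$, we get

$$V_N^0(x^+)\le\sum_{j=0}^{N-2}\ell(z_j^+-x_s,v_{j+1}-v_s)+V_f(z_{N-1}^+-x_s,y_s)+V_O(y_s-y_t).$$

If each $z_j^+$ is replaced by $z_{j+1}$, the right-hand side becomes $V_N^0(x)-\ell(x-x_s,v_0-v_s)$, which is at most $V_N^0(x)-\alpha_\ell(e(x))$. By Assumption 2 and induction, $\|z_j^+-z_{j+1}\|\le\sigma^{j+1}(\|w\|)$. By Assumption 5(c), the replacement therefore changes the right-hand side by at most

$$\lambda(\|w\|):=\sum_{j=0}^{N-1}\sigma^{j+2}(\|w\|).$$

This proves (6). ∎

### A.2 Proof of Lemma 2

Let $\tilde y\in\mathcal Y_t$ and $\|x-g_x(\tilde y)\|\le\varepsilon$, so that $x\in\Omega(\tilde y)$. By Assumption 4 and (9), the constant input $v_f(\tilde y)$ with reference $\tilde y$ is feasible at $x$. Summing (4) along its predictions and using Assumption 5(b) gives

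$$W(x)\le\bar\alpha_f\|x-g_x(\tilde y)\|^2+O(\tilde y).\tag{10}$$

Put $D:=1+L_g\operatorname{diam}\mathcal Y_t$ and $\delta:=\min\{1,\varepsilon/D\}$. Suppose that $O(y_s)\le W(x)$ and $s:=\|x-g_x(y_s)\|<\delta$. For $\theta\in(s,\delta)$, choose

$$\tilde y:=(1-\theta)y_s+\theta y_s^*\in\mathcal Y_t.$$

The Lipschitz bound gives $\|x-g_x(\tilde y)\|\le D\theta\le\varepsilon$. Convexity and $O(y_s^*)=0$ give $O(\tilde y)\le(1-\theta)W(x)$. Thus (10) yields

$$W(x)\le\bar\alpha_fD^2\theta^2+(1-\theta)W(x).$$

Rearranging, dividing by $\theta$ and letting $\theta\downarrow s$, we obtain

$$W(x)\le\bar\alpha_fD^2s.\tag{11}$$

It remains to express this bound with a $\mathcal K_\infty$ function. For $s\ge0$, let $\bar\rho(s)$ be the supremum of $W(x)$ over the pairs $(x,y_s)\in\mathcal X_N\times\mathcal Y_t$ with $O(y_s)\le W(x)$ and $\|x-g_x(y_s)\|\le s$. One such pair is $(x_s^*,y_s^*)$.

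The function $\bar\rho$ is non-decreasing. It is finite by Assumption 7(b), since $g_x(\mathcal Y_t)$ is bounded. By (11), $0\le\bar\rho(s)\le\bar\alpha_fD^2s$ for $s<\delta$. Therefore

$$\rho(s):=s+\int_1^2\bar\rho(ts)\,dt$$

is a $\mathcal K_\infty$ function with $\rho\ge\bar\rho$. Its continuity for $s>0$ is seen by writing the integral as $s^{-1}\int_s^{2s}\bar\rho$. ∎

### A.3 Proof of Theorem 1

**Constraint satisfaction.** By Lemma 1 and induction, $x(k)\in\mathcal X_N$ for all $k$. The constraint with $j=0$ in (3) says that $(x(k),u(k))\in\mathcal Z$.

**Input-to-state stability.** Write $W_j:=W(x(j))$, $\mu:=\lambda(d)$ and $\alpha:=\alpha_\ell\circ\rho^{-1}\in\mathcal K_\infty$. By (6) and the first bound in (7),

$$W_{j+1}\le W_j-\alpha(W_j)+\mu.\tag{12}$$

Fix $k\ge0$ and let $b:=\alpha^{-1}\big(W_0/(k+1)+\mu\big)$. Some $j\le k$ has $W_j\le b$, for otherwise summing (12) would give $W_{k+1}<0$. From that index on, the sequence stays at or below $b+\mu$. Indeed, by (12), a value at most $b$ grows by at most $\mu$, and a value above $b$ does not grow. Hence $W_k\le b+\mu$.

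By (5), Assumption 6 and the triangle inequality,

$$\|x-x_s^*\|\le e(x)+L_g\|y_s^0(x)-y_s^*\|\le\chi(W(x)),\qquad\chi:=\alpha_\ell^{-1}+L_g\alpha_O^{-1}.$$

The second bound in (7) gives $W_0\le\rho(\|x(0)-x_s^*\|)$. Thus (8) holds with $\psi(s):=\chi(\alpha^{-1}(s)+s)$. Since $\psi(s+t)\le\psi(2s)+\psi(2t)$, the ISS estimate follows with

$$\beta(s,k):=\psi\left(\frac{2\rho(s)}{k+1}\right),\qquad\gamma(s):=\psi(2\lambda(s)).$$

**Convergence of the output.** Put $\bar r:=\psi(1+\lambda(\|\bar w\|))$. For every $k\ge\rho(\|x(0)-x_s^*\|)$, inequality (8) gives $\|x(k)-x_s^*\|\le\bar r$. From that time on, $y(k)$ belongs to

$$\{y_s^*\}\cup\{h(x,\kappa_N(x)):x\in\mathcal X_N,\ \|x-x_s^*\|\le\bar r\},$$

and this set is bounded by Assumption 7(c). ∎

## Appendix B. Supporting conditions for Assumption 7

### B.1 Size of the terminal regions

Suppose that $g_x(y_s)\in\mathcal X_f(y_s)$ for all $y_s\in\mathcal Y_t$ and that $\mathcal F(N-1)$ contains a ball centered at the origin. Then Assumption 4(b) implies Assumption 7(a).

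### B.2 Boundedness of the cost and of the output

Suppose that $\mathcal Y_t$ is compact and that $f$, $h$, $\ell$ and $g_v$ are continuous. Suppose also that $v$ and $\pi(y_s,x,v)$ remain bounded when $y_s\in\mathcal Y_t$, $(x,v)\in\mathcal Z_\pi(y_s)$ and $x$ ranges over a bounded set. This last condition holds when $\mathcal U$ is compact and $\pi=K_i(x-g_x(y_s))+v$ with finitely many gains $K_i$, as in [1, Appendix B.1].

By induction on the prediction step, the states and inputs of all feasible solutions starting in a bounded set are then uniformly bounded. So are the stage costs and the outputs, by continuity, and the terminal costs, by Assumption 5(b). The offset cost is bounded on $\mathcal Y_t$ because a finite convex function on $\mathbb R^p$ is continuous. Hence Assumptions 7(b) and 7(c) hold.
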